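# The exact stability of trajectory inference under an entropy bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law on paths of a diffusion with gradient drift is the law of least entropy among those with the same temporal marginals. We determine how stable this reconstruction is when only a bound $E$ on the entropy is known. On any compact manifold, an error $\varepsilon$ in the marginals produces an error of order at most $E/\log\log(1/\varepsilon)$ in the law on paths. In dimension two and higher this order is attained. Consequently the minimax risk of trajectory inference from $n$ cells over an entropy ball is of order $E/\log\log n$, and global Waddington-OT achieves it. We also settle a continuity conjecture of Lavenant, Zhang, Kim and Schiebinger: it holds on every entropy ball and fails without a bound. Finally, the quadratic cost behind the entropy is critical. Higher moments give Hölder stability, and lower moments give no stability.

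## 1. Introduction

Sequencing a cell destroys it. A single-cell time course therefore samples the temporal marginals of a stochastic process, but none of its paths. Lavenant, Zhang, Kim and Schiebinger [15] showed that the paths can still be recovered when the drift is a gradient. The true law minimizes entropy among the laws with its marginals, and a penalized form of this principle, global Waddington-OT (gWOT), is consistent.

These results concern one fixed ground truth. They do not say whether processes with nearly equal marginals have nearly equal trajectories. The authors conjecture a continuity statement of this kind after their Proposition 2.18, and they ask for a rate of convergence in their Section 5. We answer both questions under the only prior that gWOT imposes, a bound on the entropy. Such a bound controls no derivative of the drift, and it lets the density vanish between cell types.

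### 1.1. Mathematical setup

Let $\mathcal X$ be a compact connected smooth Riemannian manifold of dimension $d$ without boundary, with volume normalized to one. Let $\Omega=C([0,1],\mathcal X)$ carry the uniform distance. We consider laws on $\Omega$ of equations
$$dX_t=b(t,X_t)\,dt+dB_t. \tag{1.1}$$
Any known diffusivity can be brought to one by rescaling the metric.

Let $\mathbf W$ be the law of reversible Brownian motion and let $\mathrm H$ denote relative entropy. If $\mathrm H(R|\mathbf W)<\infty$, we write $\mathcal G_0R$, as in [15], for the unique minimizer of $\mathrm H(\cdot|\mathbf W)$ among the laws with marginals $(R_t)_{t\in[0,1]}$. Our model is
$$\mathcal M_E=\{P:\ \mathrm H(P|\mathbf W)\le E,\ P=\mathcal G_0P\}.$$
By [15, Theorem 2.1], it contains every law (1.1) of entropy at most $E$ with $b=-\nabla\Psi$ and $\Psi\in C^2$.

With $\mathcal W$ the 1-Wasserstein distance, we set
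$$d_{\rm path}(P,\tilde P)=\mathcal W(P,\tilde P),\qquad d_{\rm marg}(P,\tilde P)=\sup_t\mathcal W(P_t,\tilde P_t).$$
The distance $d_{\rm path}$ metrizes narrow convergence.

### 1.2. Inference goal

We observe independent points $Y_i\sim P_{t_i}$, $1\le i\le n$, and wish to estimate $P$. Let $\Phi_s=e^{s\Delta}$ be the heat flow. For $t_i=i/n$, the gWOT estimator is
$$\hat R=\operatorname*{argmin}_R\ \mathrm H(R|\mathbf W)+\frac1{\lambda n}\sum_{i=1}^n \mathrm H(\Phi_h\delta_{Y_i}\,|\,R_{t_i}). \tag{1.2}$$

### 1.3. Summary of contribution

**Theorem 1.1** (see Theorems 2.1–2.3). *Let $d\ge2$ and let $E$ be large enough. As $\varepsilon\to0$,*
$$\sup\{d_{\rm path}(P,\tilde P):\ P,\tilde P\in\mathcal M_E,\ d_{\rm marg}(P,\tilde P)\le\varepsilon\}\asymp\frac{E}{\log\log(1/\varepsilon)} .$$
*The minimax risk over $\mathcal M_E$ is of order $E/\log\log n$, and gWOT attains it.*

The two logarithms have separate causes.

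*From marginals to flux.* Suppose that two routes join the same cell states and that each has a sparsely populated bottleneck. Changing a mass $e^{-2N}$ can close either bottleneck. Yet an open one can carry a mass $1/N$ at bounded cost in entropy. So the marginals determine the flux $\rho b$ only to logarithmic accuracy.

*From flux to fates.* A displacement of size $1/N$ can be amplified into a change of fate at a cost of order $\log N$ per cell. A budget $E$ pays for this for a fraction $E/\log N$ of the cells.

Most of the work goes into proving that nothing worse can happen. The second half of that proof does not use the gradient assumption. It shows that an accurate measurement of the flux removes exactly one logarithm.

### 1.4. Organization of the article

Section 2 states the results and proves the stability estimate. Section 3 constructs the extremal examples, and Section 4 derives the consequences. Appendix A collects the facts on entropy and heat flow used throughout.

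### 1.5. Related work

**Trajectory inference.** A grid-free algorithm for a variant of (1.2) is given in [6]. Yao, Nitanda, Chen and Yang [23] prove rates for the smoothed marginals, but not for the law on paths. The closest stability result is that of Yao, Kim and Schiebinger [22]. They bound the relative entropy between many-marginal Schrödinger bridges by differences of velocities and scores, assuming that the densities are bounded above and below and that one curve is smooth. The regularity theory of [21] also assumes smooth positive marginals. We know of no earlier uniform estimate, with any modulus, under an entropy bound alone.

**Diffusions of finite entropy.** Their construction from marginals goes back to [4, 11, 5]. Dell'Antonio and Posilicano [8] prove convergence of Nelson diffusions under strong $H^1$ convergence of wave functions. Kolesnikov [14] obtains qualitative convergence of stationary reversible diffusions under hypotheses that include bounded Fisher information. In general, limits of multidimensional diffusions need not be Markov [18]. Stability of the weighted Helmholtz projection for densities bounded above and below appears in [20].

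**Tools.** We use Lipschitz truncation [1], with the level chosen by averaging as in [9]. Our Lemma 2.9 is a quantitative relative of the uniqueness theorem of Röckner and Zhang [19]. Commutator estimates originate in [10], and their heat flow form in [2]. Logarithmic stability for flows is due to [7], and we borrow averaging over scales from [3]. The first inequality in (A.7) is of the type proved in [17].

## 2. Theoretical results: from marginals to flux, and from flux to paths

**Setting and notations.** Throughout, $E\ge1$. Constants $c,C$ depend only on $\mathcal X$ unless stated otherwise, and the exponent $A$ depends only on $d$. They may change from line to line. Measures on $\mathcal X$ are identified with their densities. We write $S(\rho)=\int\rho\log\rho$ and $\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$, and $\iint$ is an integral in time and space.

A *smooth diffusion* is a law (1.1) with $b\in C^\infty([0,1]\times\mathcal X)$ and a smooth positive initial density. It is a *smooth gradient diffusion* if $b$ is a gradient. Its marginals $\rho$ and its flux $j=\rho b$ satisfy
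$$\partial_t\rho+\operatorname{div}j=\tfrac12\Delta\rho. \tag{2.1}$$
Objects attached to $\tilde P$ carry a tilde.

**Statement of the results.**

**Theorem 2.1** (stability). *If $P,\tilde P\in\mathcal M_E$, $0<\varepsilon\le1/3$ and $d_{\rm marg}(P,\tilde P)\le\varepsilon$, then*
$$d_{\rm path}(P,\tilde P)\le \frac{CE}{\log\log(1/\varepsilon)} .$$

**Theorem 2.2** (sharpness). *Let $d\ge2$. There is $E_0$ with the following property. Whenever $E_0\le E\le\log\log(1/\varepsilon)$, there are smooth gradient diffusions $P,\tilde P\in\mathcal M_E$ with*
$$d_{\rm marg}(P,\tilde P)+\sup_t\|P_t-\tilde P_t\|_{L^1}\le\varepsilon,\qquad d_{\rm path}(P,\tilde P)\ge \frac{cE}{\log\log(1/\varepsilon)} .$$
*The lower bound already holds for the laws of $(X_0,X_1)$.*

**Theorem 2.3** (minimax rate).

1. *There is $a_0(d)>0$ such that, for $0<a\le a_0$, $n\ge3$ and $\lambda=h=n^{-a}$, the estimator (1.2) satisfies*
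$$\sup_{P\in\mathcal M_E}\mathbb E\,d_{\rm path}(\hat R,P)\le \frac{C_aE}{\log\log n}.$$
2. *Let $d\ge2$ and $E_0\le E\le\log\log n$. For every estimator and every choice of observation times, even a sequential one, the maximal risk over $\mathcal M_E$ is at least $cE/\log\log n$.*

The conjecture in [15] is that $\mathcal G_0$ is continuous on its domain, and that its fixed points form the closure of the gradient diffusions.

**Corollary 2.4.**

1. *The map $\mathcal G_0$ is narrowly continuous on $\{\mathrm H(\cdot|\mathbf W)\le E\}$. The set $\mathcal M_E$ is compact, and it is the closure of the smooth gradient diffusions of entropy at most $E$.*
2. *If $d\ge2$, smooth gradient diffusions are dense in $\mathcal P(\Omega)$, and $\mathcal G_0$ is not continuous on $\{\mathrm H(\cdot|\mathbf W)<\infty\}$.*

To compare entropy with other priors, set
$$\mathcal E_p(P)=\iint(|b|^p+|\nabla\log\rho|^p)\rho .$$
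The quantity $\mathcal E_2(P)$ is comparable to $\mathrm H(P|\mathbf W)$; see Appendix A.

**Theorem 2.5** (the exponent 2 is critical).

1. *If $p>2$, smooth gradient diffusions with $\mathcal E_p\le E$ satisfy $d_{\rm path}\le C_{p,E}\,d_{\rm marg}^{\,\gamma}$ for some $\gamma(p,d)>0$.*
2. *If $1\le p<2$ and $d\ge2$, there are pairs of smooth gradient diffusions with $\mathcal E_p\le C_p$, with $d_{\rm path}\ge c$, and with $d_{\rm marg}$ arbitrarily small.*

Theorem 2.1 is the composition of two estimates. For smooth diffusions, define
$$d_{\rm flux}(P,\tilde P)=d_{\rm marg}(P,\tilde P)+\sup_{t_*\le1}\ \sup_{\|w\|_{C^2}\le1}\Big|\int_0^{t_*}\!\!\int w\cdot(j-\tilde j)\Big|,$$
where $w$ ranges over time-independent vector fields.

**Theorem 2.6.** *Let $P,\tilde P$ be smooth gradient diffusions of entropy at most $E$. If $0<\varepsilon\le1/3$ and $d_{\rm marg}\le\varepsilon$, then*
$$d_{\rm flux}\le CE\,(\log(1/\varepsilon))^{-1/(2d+2)}.$$

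**Theorem 2.7.** *Let $P,\tilde P$ be smooth diffusions of entropy at most $E$, with arbitrary drifts. If $0<\delta\le1/2$ and $d_{\rm flux}\le\delta$, then*
$$d_{\rm path}\le CE/\log(1/\delta).$$

**Proof of Theorem 2.1.** Put $L=\log(1/\varepsilon)$. Since $d_{\rm path}$ is bounded, we may assume $\log L\ge C_0E$ for a large constant $C_0$. By Lemma A.2 we may assume that both laws are smooth gradient diffusions, at the price of doubling $E$ and $\varepsilon$. Theorem 2.6 gives
$$d_{\rm flux}\le CEL^{-1/(2d+2)}\le L^{-1/(4d+4)},$$
and Theorem 2.7 concludes. ∎

### 2.1. Proof of Theorem 2.6

The marginals determine the flux against gradients. To reach a general field $w$, we approximate its $L^2(\rho)$-projection on gradients using a Lipschitz potential. The Lipschitz constant must not depend on a lower bound for $\rho$.

**Lemma 2.8.** *Let $p\ge2$, let $\rho$ be a smooth positive density, and let $\phi$ be smooth. There is a function $g\ge|\nabla\phi|$ with*
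$$\int g^p\rho\le C_p\int(|\nabla\phi|^p+|\nabla\log\rho|^p)\rho$$
*and the following property. For all $\lambda_0,\lambda\ge1$ there is $\psi$ with $\operatorname{Lip}\psi\le C\lambda_0^d\lambda$ such that, almost everywhere,*
$$\nabla\psi\in\{0,\nabla\phi\}\ \text{ on }\{g\le\lambda\},\qquad \nabla\psi=\nabla\phi\ \text{ on }\{g\le\min(\lambda_0,\lambda)\}.$$

*Proof.* Let $M$ be the Hardy–Littlewood maximal operator. Put $u=\rho^{1/p}$ and
$$g=M(|\nabla u|+u|\nabla\phi|)/u.$$
The integral bound is the maximal inequality. We also use that every Lipschitz function $F$ satisfies [12, Section 3]
$$|F(x)-F(y)|\le C\operatorname{dist}(x,y)\big(M|\nabla F|(x)+M|\nabla F|(y)\big).$$

Let $T:\mathbb R\to[0,B]$ be 1-Lipschitz, with $B\ge1$, and put $\psi_0=T\circ\phi$. Then $|\nabla(u\psi_0)|\le B(|\nabla u|+u|\nabla\phi|)$, and
$$u(x)(\psi_0(x)-\psi_0(y))=(u\psi_0)(x)-(u\psi_0)(y)-\psi_0(y)(u(x)-u(y)).$$
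Ordering the two points so that $u(x)\ge u(y)$, we obtain
$$|\psi_0(x)-\psi_0(y)|\le C_1B\lambda\operatorname{dist}(x,y)\qquad\text{for }x,y\in\{g\le\lambda\}. \tag{2.2}$$

First use (2.2) at level $\lambda_0$ with $T=\min(1,|\cdot-\phi(y)|)$. It shows that $|\phi(x)-\phi(y)|\le1/2$ for points of $\{g\le\lambda_0\}$ at distance at most $1/(2C_1\lambda_0)$. By a covering argument, $\phi(\{g\le\lambda_0\})$ lies in a finite union $O$ of open intervals of total length at most $B=C\lambda_0^d$.

Next use (2.2) at level $\lambda$ with $T(r)=|O\cap(-\infty,r)|$, for which $\nabla\psi_0=\mathbf 1_O(\phi)\nabla\phi$ a.e. Let $\psi$ be the McShane extension of $\psi_0$ from $\{g\le\lambda\}$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree, and the claim follows. ∎

Fix a smooth vector field $w$ with $|w|\le1$. Put
$$e(\rho)=\min_\phi\int|w-\nabla\phi|^2\rho,$$
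and let $e_\Lambda(\rho)$ be the same minimum under the constraint $\operatorname{Lip}\phi\le\Lambda$.

**Lemma 2.9.** *For every smooth positive probability density $\rho$ and every $\Lambda\ge3$,*
$$e_\Lambda(\rho)-e(\rho)\le C(1+\mathcal I(\rho))(\log\Lambda)^{-1/(d+1)}.$$

*Proof.* Since $e_\Lambda\le1$, we may take $\Lambda$ large. The minimizer $\phi$ for $e(\rho)$ is smooth and has $\int|\nabla\phi|^2\rho\le1$. So Lemma 2.8 with $p=2$ gives $\int g^2\rho\le C(1+\mathcal I(\rho))$. Because
$$\int_1^{\sqrt\Lambda}\lambda^2\rho(g>\lambda)\,\frac{d\lambda}\lambda\le\int g^2\rho,$$
some $\lambda\in[1,\sqrt\Lambda]$ satisfies $\lambda^2\rho(g>\lambda)\le C(1+\mathcal I(\rho))/\log\Lambda$.

Take $\lambda_0=(\log\Lambda)^{1/(2d+2)}$. The resulting $\psi$ is $\Lambda$-Lipschitz, and
$$\int|w-\nabla\psi|^2\rho\le e(\rho)+\rho(g>\lambda_0)+C\lambda_0^{2d}\lambda^2\rho(g>\lambda)\le e(\rho)+C(1+\mathcal I(\rho))\lambda_0^{-2}.\qquad∎$$

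**Proof of Theorem 2.6.** Since $d_{\rm flux}\le C\sqrt E$, we may take $\varepsilon$ small. The current $J=j-\frac12\nabla\rho$ satisfies $\partial_t\rho+\operatorname{div}J=0$, and $J/\rho$ is a gradient. By (A.8), $\iint|J|^2/\rho\le CE$. Replacing $j-\tilde j$ by $J-\tilde J$ changes $d_{\rm flux}$ by at most $C\varepsilon$, because $\operatorname{div}w$ is Lipschitz.

Put $\tau=\varepsilon^{1/2}$, $s=\varepsilon^{1/6}$ and $\Lambda=\varepsilon^{-1/48}$. Divide $[0,t_*]$ into at most $2/\tau$ intervals $I_k$ of length at most $\tau$. Choose $t_k\in I_k$ and put $\bar\rho_k=\Phi_s\rho_{t_k}$. By (A.3), (A.8) and (A.9),
$$\omega:=\sum_k\int_{I_k}\big(\|\rho_t-\bar\rho_k\|_1+\|\tilde\rho_t-\bar\rho_k\|_1\big)dt\le C\sqrt{sE}+\frac Cs(\sqrt{E\tau}+\varepsilon)\le C\sqrt E\,\varepsilon^{1/12}. \tag{2.3}$$

Let $\psi_k$ attain $e_\Lambda(\bar\rho_k)$, and let $\phi_t$ attain $e(\rho_t)$. For $t\in I_k$, orthogonality gives
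$$\int|\nabla\psi_k-\nabla\phi_t|^2\rho_t=\int|w-\nabla\psi_k|^2\rho_t-e(\rho_t)\le e_\Lambda(\rho_t)-e(\rho_t)+8\Lambda^2\|\rho_t-\bar\rho_k\|_1 .$$
Since $J_t/\rho_t$ is a gradient, $\int(w-\nabla\phi_t)\cdot J_t=0$. Cauchy–Schwarz, Lemma 2.9 and (2.3) therefore yield
$$\Big|\sum_k\int_{I_k}\!\int(w-\nabla\psi_k)\cdot J\Big|\le CE(\log\Lambda)^{-1/(2d+2)}.$$
The same bound holds for $\tilde J$, with the same functions $\psi_k$. Finally, the continuity equations give
$$\Big|\sum_k\int_{I_k}\!\int\nabla\psi_k\cdot(J-\tilde J)\Big|=\Big|\sum_k\Big[\int\psi_k(\rho_t-\tilde\rho_t)\Big]_{\partial I_k}\Big|\le\frac{4\Lambda\varepsilon}{\tau}. \tag{2.4}$$
Adding these three estimates proves the theorem. ∎

### 2.2. Preliminaries for the proof of Theorem 2.7

Girsanov's formula does not compare $P$ and $\tilde P$ usefully, because the fluxes are close only weakly. After smoothing by $\Phi_s$ they become comparable, but smoothing breaks the Markov property. We show that the resulting error, integrated over scales against $ds/s$, is $O(E)$.

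**Noisy observations of a path.** Embed $\mathcal X$ isometrically in a Euclidean space. Let $m\ge2$ be an integer, let $t_k=k/m$, and let $\mathcal Z\subset\mathcal X$ be an $m^{-1/2}$-net with $|\mathcal Z|\le Cm^{d/2}$. For $y\in\mathcal Z$ put
$$\kappa_y(x)=\frac{e^{-m|x-y|^2}}{\sum_{y'\in\mathcal Z}e^{-m|x-y'|^2}},\qquad\text{so that }|\nabla\log\kappa_y|\le Cm .$$
Given the path, draw $Z_0,\dots,Z_{m-1}$ independently, with $Z_k=y$ having probability $\kappa_y(X_{t_k})$. Let $\pi$ and $\tilde\pi$ be the laws of $Z=(Z_k)_k$ under $P$ and $\tilde P$.

The probability that $|Z_k-X_{t_k}|>m^{-1/4}$ is at most $Cm^{d/2}e^{-\sqrt m}$. The largest oscillation of $X$ on an interval $[t_k,t_{k+1}]$ has mean at most $C\sqrt E\,m^{-1/4}$: use Cauchy–Schwarz for the drift and fourth moments for the martingale part. A maximal coupling of $\pi$ and $\tilde\pi$ thus gives
$$d_{\rm path}(P,\tilde P)\le C\sqrt E\,m^{-1/4}+C\|\pi-\tilde\pi\|_1. \tag{2.5}$$

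**Filters.** Fix $F:\mathcal Z^m\to[0,1]$. For $t\in[t_k,t_{k+1}]$ and $z\in\mathcal Z^{k+1}$, define
$$\mu^z_t(x)\,dx=P(Z_{0:k}=z,\ X_t\in dx),\qquad f^z_t(x)=\mathbb E_P[F(Z)\mid Z_{0:k}=z,\ X_t=x].$$
At time $0^-$ the record $z$ is empty and $\mu=\rho_0$. These functions are smooth on each interval, $\mu^z>0$, and $\sum_z\mu^z=\rho$.

Between observation times, $\mu^z$ solves (2.1) with flux $\mu^zb$, and $(\partial_t+\frac12\Delta+b\cdot\nabla)f^z=0$. Across an observation time,
$$\mu^{zy}=\kappa_y\mu^z,\qquad f^z=\sum_y\kappa_yf^{zy}.$$
Define $\tilde\mu$ from $\tilde P$ in the same way. From now on we omit $z$, and *an integral over $\mathcal X$ includes the sum over $z$ whenever the integrand depends on $z$*.

**Smoothing.** Let $\mu^s,\rho^s,j^s$ be the images of $\mu,\rho,j$ under $\Phi_s$, which acts on vector fields through the Hodge Laplacian $\vec\Delta$. Put
$$f^s=\frac{\Phi_s(f\mu)}{\mu^s},\qquad b^s=\frac{j^s}{\rho^s},\qquad v^s=\frac{\Phi_s(\mu b)}{\mu^s},\qquad v_*^s=v^s-\nabla\log\mu^s .$$
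Note that $\mu^sv^s_*=\Phi_s(\mu v^0_*)$. The loss of the Markov property is measured by
$$\zeta^s=v^s-b^s,\qquad\tilde\zeta^s=\tilde v^s-\tilde b^s,\qquad \zeta_*^s=\frac{\Phi_s(f\mu v_*^0)}{\mu^s}-f^sv_*^s .$$
With $s_0=m^{-4}$, we use the norms
$$\|g\|_{q,s}^q=\iint|g^s|^q\mu^s,\qquad [g]_q^q=\int_0^{s_0}\|g\|_{q,s}^q\,ds .$$

The observations make the Fisher information of $\mu$ large. The next lemma shows that the part of it at scales below $s_0$ is bounded independently of $m$.

**Lemma 2.10.** *For $0\le s\le1$ we have $\|v_*\|_{2,s}^2+\|\nabla\log\mu\|_{2,s}^2\le CEm^2$. Moreover,*
$$[\nabla b]_2^2+[\nabla v_*]_2^2+[\nabla\log\mu]_4^4+[\nabla\log\rho]_4^4+[\nabla f]_4^4\le CE .$$

*Proof.* By (A.4) and (A.8), the quantities $\|b\|^2_{2,s}$, $\|v\|^2_{2,s}$, $[\nabla b]_2^2$ and $[\nabla v]_2^2$ are at most $CE$.

Between observation times, $\frac d{dt}S(\mu^s)=\frac12\int(|v^s|^2-|v^s_*|^2)\mu^s$. Hence
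$$\tfrac12\|v_*\|_{2,s}^2=\tfrac12\|v\|_{2,s}^2+S(\rho_0^s)-S(\mu_1^s)+\sum_kD_k(s), \tag{2.6}$$
where the jump at $t_k$ is
$$D_k(s)=\sum_y\int\Phi_s(\kappa_y\mu)\log\frac{\Phi_s(\kappa_y\mu)}{\Phi_s\mu}\le0 .$$
Since $S(\mu_1^s)\ge-m\log|\mathcal Z|$, the first assertion follows.

Gibbs' inequality in $y$ and (A.1) give
$$D_k(s)\ge\sum_y\int\Phi_s(\kappa_y\mu)\log\kappa_y=\sum_y\int\kappa_y\mu\,\Phi_s\log\kappa_y\ge D_k(0)-Cm\sqrt s .$$
Subtract (2.6) at $s_0$ from (2.6) at $0$. As $S(\rho_0^{s_0})\ge0$ and $S(\mu_1^{s_0})\le S(\mu_1)$, we find
$$\tfrac12\big(\|v_*\|_{2,0}^2-\|v_*\|_{2,s_0}^2\big)\le E+Cm^2\sqrt{s_0}\le CE .$$
By (A.4), the left side is at least $[\nabla v_*]_2^2-Cs_0Em^2$. So $[\nabla v_*]_2^2\le CE$.

Since $\nabla^2\log\mu^s=\nabla v^s-\nabla v^s_*$, we also have $[\nabla^2\log\mu]_2^2\le CE$. Then (A.7) bounds $[\nabla\log\mu]_4^4$. The field $\nabla\log\rho^s$ is the average over $z$ of $\nabla\log\mu^s$ with weights $\mu^s/\rho^s$, so Jensen's inequality bounds $[\nabla\log\rho]_4^4$.

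Finally, $\int f^2\mu$ lies in $[0,1]$, has time derivative $\int|\nabla f|^2\mu$, and has nonnegative jumps. Thus $\|\nabla f\|_{2,0}\le1$. Now (A.5) and (A.7) give
$$[\nabla^2f]_2^2\le1+C\sqrt E\,[\nabla f]_4^2,\qquad[\nabla f]_4^4\le C[\nabla^2f]_2^2+CE,$$
and together these imply $[\nabla f]_4^4\le CE$. ∎

**Lemma 2.11.** *We have*
$$\int_0^{s_0}\Big(\frac{\|\zeta\|_{4/3,s}+\|\zeta_*\|_{4/3,s}}{s}\Big)^{4/3}ds\le CE .$$

*Proof.* Both fields vanish at $s=0$, and (A.6) gives
$$(\partial_s-\vec\Delta)(\mu^s\zeta^s)=2\mu^s\,\nabla_{\nabla\log(\mu^s/\rho^s)}b^s,\qquad(\partial_s-\vec\Delta)(\mu^s\zeta_*^s)=2\mu^s\,\nabla_{\nabla f^s}v_*^s .$$
By Jensen's inequality, the map $g\mapsto\Phi_{s-r}(g\mu^r)/\mu^s$ on functions is a contraction from $L^q(\mu^r)$ to $L^q(\mu^s)$. Duhamel's formula and (A.2) therefore give, for $q\ge1$,
$$\|\zeta\|_{q,s}\le C\int_0^s\big\|\,|\nabla\log(\mu/\rho)|\,|\nabla b|\,\big\|_{q,r}\,dr. \tag{2.7}$$
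The same holds for $\zeta_*$, with integrand $|\nabla f||\nabla v_*|$. By Hölder's inequality and Lemma 2.10, both products have norm $[\,\cdot\,]_{4/3}$ at most $CE^{1/4}E^{1/2}$. Hardy's inequality in $L^{4/3}(0,s_0)$ concludes. ∎

Both lemmas also apply to $\tilde P$, with weight $\tilde\mu$.

### 2.3. Proof of Theorem 2.7

Put $a^s=|\nabla f^s|+|\nabla\log\mu^s|+|\nabla\log\tilde\mu^s|$ and
$$\operatorname{Err}(s)=\iint a^s\big(|\zeta^s|+|\tilde\zeta^s|+|\zeta_*^s|\big)\min(\mu^s,\tilde\mu^s).$$

**Proposition 2.12.** *There are $\alpha(d)>0$ and $\delta_0(\mathcal X)>0$ such that, if $d_{\rm flux}\le\delta\le\delta_0$ and $\delta^\alpha\le s\le1/m$, then*
$$\sum_zF(z)\,\pi_z\frac{\pi_z-\tilde\pi_z}{\pi_z+\tilde\pi_z}\le C\operatorname{Err}(s)+Cm^2\sqrt s+CE\delta^{1/32}.$$

*Proof.* Let $\ell=\tilde\mu^s/\mu^s$. Let $G(\ell)=(1-\ell)/(1+\ell)$, which is convex and bounded. We follow in time the quantity
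$$\Pi(t)=\int f^s\,G(\ell)\,\mu^s .$$

*Step 1: endpoints.* By (A.3), $|\Pi(0^-)|\le\|\rho_0^s-\tilde\rho_0^s\|_1\le C\delta/s$. At time 1 we have $f^s=F(z)$. Jensen's inequality then shows that $\Pi(1)$ is at least the left side of the statement.

*Step 2: jumps.* At an observation time, let $\mu,\tilde\mu,\ell$ denote the values just before it. Put $u_y=\Phi_s(\kappa_y\mu)$ and $\tilde u_y=\Phi_s(\kappa_y\tilde\mu)$. The jump of $\Pi$ is
$$\sum_y\int\Phi_s(f^{zy}\kappa_y\mu)\,\big(G(\tilde u_y/u_y)-G(\ell)\big).$$
The first factor lies in $[0,u_y]$, and
$$(u_y+\tilde u_y)\big(G(\tilde u_y/u_y)-G(\ell)\big)=(1-G(\ell))(u_y-\kappa_y\mu^s)-(1+G(\ell))(\tilde u_y-\kappa_y\tilde\mu^s).$$
Since $\sum_y|\nabla\kappa_y|\le Cm$, (A.1) bounds each jump by $Cm\sqrt s$. The $m$ jumps total at most $Cm^2\sqrt s$.

*Step 3: between observations.* Before smoothing, the forward and backward equations give
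$$\partial_t\mu=-\tfrac12\Delta\mu-\operatorname{div}(\mu v_*^0),\qquad\partial_t(f\mu)=-\tfrac12\Delta(f\mu)-\operatorname{div}(f\mu v_*^0).$$
Applying $\Phi_s$ and taking the quotient, we get
$$\mu^s\big(\partial_t+\tfrac12\Delta+v^s\cdot\nabla\big)f^s=-\operatorname{div}(\mu^s\zeta_*^s).$$
The forward equations for $\mu^s$ and $\tilde\mu^s$ give, with $G,G',G''$ evaluated at $\ell$,
$$\big(\partial_t-\tfrac12\Delta\big)(\mu^sG)+\operatorname{div}(\mu^sGv^s)=-\tfrac12\mu^sG''|\nabla\ell|^2-G'\operatorname{div}\big(\tilde\mu^s(\tilde v^s-v^s)\big).$$
Set $\Xi=\tilde\mu^s\nabla(f^sG'(\ell))$. Because $f^sG''\ge0$, the last two identities imply
$$\Pi'(t)\le\int\mu^s\zeta_*^s\cdot\nabla G(\ell)+\int\Xi\cdot(\tilde\zeta^s-\zeta^s)+\int\Xi\cdot(\tilde b^s-b^s).$$
Both $\tilde\mu^s|G'|$ and $\tilde\mu^s\ell G''$ are at most $4\min(\mu^s,\tilde\mu^s)$. Hence
$$|\Xi|+\mu^s|\nabla G(\ell)|\le Ca^s\min(\mu^s,\tilde\mu^s). \tag{2.8}$$
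The first two terms therefore integrate in time to at most $C\operatorname{Err}(s)$.

*Step 4: the flux term.* Put $\bar\Xi=\sum_z\Xi$. By (A.1), $a^s\le C/s$, so (2.8) gives $|\bar\Xi|\le Cs^{-1}\min(\rho^s,\tilde\rho^s)$.

We also need regularity in time. Let $\nu=f^s\mu^s$, $\Sigma=\mu^s+\tilde\mu^s$, $\theta=\mu^s/\Sigma$ and $\vartheta=\nu/\Sigma$. Direct computation gives
$$\Xi=-2(1-\theta)\big(\theta\nabla\nu-\vartheta\nabla\mu^s\big)+4\vartheta(1-\theta)\big(\theta\nabla\tilde\mu^s-(1-\theta)\nabla\mu^s\big).$$
Here $\theta,\vartheta\in[0,1]$, and the three gradients are at most $C\Sigma/s$. So $|\partial_t\Xi|$ is at most $C/s$ times the $C^1$ norm of $\partial_t(\mu^s,\tilde\mu^s,\nu)$. By the equations of Step 3 and (A.2), the sum over $z$ of these norms is at most
$$Cs^{-A}\Big(1+\int|v_*^0|\mu+\int|\tilde v_*^0|\tilde\mu\Big).$$
Lemma 2.10 and $m\le1/s$ now give, within each observation interval,
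$$\|\bar\Xi_t-\bar\Xi_{t'}\|_\infty+\|\rho^s_t-\rho^s_{t'}\|_\infty\le Cs^{-A}\sqrt{E|t-t'|}. \tag{2.9}$$

Let $\eta=\delta^{1/8}$ and $w=\bar\Xi/(\rho^s+\eta)$, so that $|w|\le C/s$. For small $\alpha$ and $\delta_0$, (A.3) gives $\|\rho^s-\tilde\rho^s\|_\infty\le\eta$. Consequently
$$|\bar\Xi-w\rho^s|+|\bar\Xi-w\tilde\rho^s|\le Cs^{-1}\min(\rho^s,\tilde\rho^s,\eta).$$
By Cauchy–Schwarz, $\iint\bar\Xi\cdot(\tilde b^s-b^s)$ differs from $\iint\Phi_sw\cdot(\tilde j-j)$ by at most $Cs^{-1}\sqrt{\eta E}$.

Subdivide the observation intervals into at most $m+\delta^{-1/2}$ pieces in total, each of length at most $\delta^{1/2}$. Freeze $w$ in time on each piece. By (2.9), this costs at most $CEs^{-A}\eta^{-1}\delta^{1/4}$. By (A.2) and the definition of $d_{\rm flux}$, each frozen piece contributes at most $Cs^{-A}\delta$.

The flux term is therefore at most $CEs^{-A}\delta^{1/16}$. Choosing $\alpha\le1/(32A)$ and summing the four steps completes the proof. ∎

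**Proof of Theorem 2.7.** We may take $\delta$ small. Let $m=\lfloor\delta^{-\alpha/7}\rfloor$ and $F=\mathbf 1_{\{\pi>\tilde\pi\}}$. The left side in Proposition 2.12 is then at least $\frac14\|\pi-\tilde\pi\|_1$.

Young's inequality gives $xy/s\le x^4+(y/s)^{4/3}$. Lemmas 2.10 and 2.11, for both laws, thus imply
$$\int_0^{s_0}\operatorname{Err}(s)\,\frac{ds}s\le CE .$$
Hence some $s\in[m^{-7},m^{-6}]$ has $\operatorname{Err}(s)\le CE/\log m$. Proposition 2.12 at this scale yields $\|\pi-\tilde\pi\|_1\le CE/\log(1/\delta)$, and (2.5) concludes. ∎

## 3. Sharpness: two bottlenecks on a loop

Let $d\ge2$. The *rate* of a solution $(\rho,j)$ of (2.1) is
$$\mathcal K(t)=\int\frac{|j_t|^2+|\nabla\rho_t|^2}{\rho_t}.$$

**Proposition 3.1.** *There are an integer $q$ and a Lipschitz function $\varphi:\mathcal X\to[0,1]$ with the following property. For every large multiple $N$ of $q$ there are fixed points $P,\tilde P$ of $\mathcal G_0$ such that:*

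1. *their marginals are supported in a fixed compact set $U\neq\mathcal X$, and $\sup_t\|P_t-\tilde P_t\|_1\le Ce^{-2N}$;*
2. *their initial densities are at most $C$, and their marginals solve (2.1) with rate $\mathcal K(t)\le C/(N^{-2}+|t-\frac12|)$;*
3. *$\big|\mathbb E_P[\varphi(X_0)\varphi(X_1)]-\mathbb E_{\tilde P}[\varphi(X_0)\varphi(X_1)]\big|\ge q^{-3}$.*

*In particular, by (A.10), both entropies are at most $C\log N$.*

*Proof.* Let $U\simeq(\mathbb R/\mathbb Z)\times[-1,1]^{d-1}$ be a tubular neighbourhood of a small circle, with coordinates $(x,y)$. We build solutions of $\partial_t\rho+\operatorname{div}J=0$ in these flat coordinates. Each one gives a solution of (2.1) on $\mathcal X$ whose rate is at most
$$C+C\int(|J|^2+|\nabla\rho|^2)/\rho,$$
with the integral computed in coordinates. This integral is convex in $(\rho,J)$.

Let $\beta$ be an even probability density supported in $[-\frac1{10},\frac1{10}]$, with smooth square root. A *bead* of size $l$ is a translate of the product of $d$ copies of $l^{-1}\beta(\cdot/l)$. A bead with size $l(t)$ and centre $o(t)$ has rate at most $C(l^{-2}+\dot l^2+|\dot o|^2)$. Put $r=1/N$ and $t_\pm=\frac12\pm r^2$.

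*Step 1: the middle interval.* Use the variable $\xi=Nx\in\mathbb R/N\mathbb Z$, and put
$$\beta_-(\xi)=\sum_i\beta(\xi-i),\qquad\beta_+(\xi)=\sum_i\beta(\xi-i-\tfrac12).$$
Let $\eta=e^{-N}$, $D(\xi)=\min(1,\operatorname{dist}(\xi,\{\pm\frac14\}))$ and $\chi(u)=\min(1,(u-1)_+)$. Define
$$\gamma(\xi)=c_N\,(D(\xi)+\eta)\,\chi\big(\operatorname{dist}(\xi,\tfrac14)/\eta\big)^2,\qquad\tilde\gamma(\xi)=\gamma(-\xi),$$
where $c_N=1+O(1/N)$ makes the mass equal to $N$. Both profiles have bottlenecks at $\pm\frac14$. The bottleneck at $\frac14$ is closed for $\gamma$, and the one at $-\frac14$ is closed for $\tilde\gamma$. We have $\|\gamma-\tilde\gamma\|_1\le C\eta^2$.

Put $\Gamma_\pm(\xi)=\int_{1/4}^\xi(\gamma-\beta_\pm)$. These functions are bounded by $C$, because $\int|\gamma-1|\le C$. Within distance $2\eta$ of $\frac14$, the functions $\beta_\pm$ vanish and $\gamma$ increases with the distance, so $|\Gamma_\pm|\le2\eta\gamma$ there. Using $\int(D+\eta)^{-1}\le CN$, we obtain
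$$\int\frac{\gamma'^2+\Gamma_\pm^2}{\gamma}\le CN. \tag{3.1}$$

For $\tau=(t-\frac12)/r^2\in[-1,1]$, let $a(\tau)=\cos^2(\pi\tau/2)$. Take the profile $(1-a)\beta_\pm+a\gamma$, where $\pm$ is the sign of $\tau$. Its current in the variables $(\tau,\xi)$ is $-a'\Gamma_\pm$, and $a'^2\le\pi^2a$.

Let $\rho_t$ be this profile evaluated at $Nx$, multiplied by $\prod_ir^{-1}\beta(y_i/r)$. By (3.1) and scaling, its rate is at most $Cr^{-2}$. Define $\tilde\rho_t$ from $\tilde\gamma$ in the same way. At each of the times $t_\pm$, the two curves equal the same uniform mixture of $N$ disjoint beads of size $r$.

*Step 2: the couplings differ.* Let $Q$ and $\tilde Q$ be the laws of least entropy on $[t_-,t_+]$ with these marginals. By continuity, their paths almost surely stay in the closed space-time supports.

Lift $\xi(X_t)$ to $\mathbb R$. Let $i_-$ and $i_++\frac12$ be the centres of the beads occupied at times $t_-$ and $t_+$, and put $k=i_+-i_-$.

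Under $Q$ the lift can be taken in $(\frac14,N+\frac14)$. Then $i_-$ is uniform on $\{1,\dots,N\}$ and $i_+$ is uniform on $\{0,\dots,N-1\}$. Under $\tilde Q$ the lift can be taken in $(-\frac14,N-\frac14)$, and both indices are uniform on $\{0,\dots,N-1\}$. Thus
$$\mathbb E_Qk=-1,\qquad\mathbb E_{\tilde Q}k=0 .$$

By (A.10), each law has entropy at most $C$ relative to Brownian motion started from $\rho_{t_-}$. It is therefore a Brownian motion with an adapted drift of expected energy at most $C$ [11, 16]. The increment of the lifted coordinate $x$ is the Stratonovich integral of a fixed smooth extension of the form $dx$ to $\mathcal X$. Over a time $2r^2$, its second moment is at most $Cr^2$. Hence $\mathbb Ek^2\le C_1$ under both laws, with $C_1$ independent of $N$.

Fix an integer $q\ge8\pi C_1$. Since $|\sin u-u|\le u^2$,
$$\Big|\mathbb E_Q\sin\frac{2\pi k}q-\mathbb E_{\tilde Q}\sin\frac{2\pi k}q\Big|\ge\frac{2\pi}q-2C_1\Big(\frac{2\pi}q\Big)^2\ge\frac\pi q .$$
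When $q$ divides $N$, this sine is a function of the residues of $i_-$ and $i_+$ modulo $q$, and these residues do not depend on the lift. So there are residues $n_-,n_+$ such that the probabilities of $\{i_-\equiv n_-,\ i_+\equiv n_+\}$ under $Q$ and $\tilde Q$ differ by at least $q^{-3}$.

*Step 3: amplification.* At time $t_+$, give bead $i$ the sign $\varsigma_i=1$ if $i\equiv n_+$, and $\varsigma_i=-1$ otherwise. During $[t_+,t_++r^2]$, translate it at constant speed to height $y_1=\varsigma_ir/2$. Afterwards give it size $l=\sqrt{t-t_+}$ and height $\varsigma_il/2$.

Beads of opposite signs never touch, and at time 1 bead $i$ lies in $\{\varsigma_iy_1\ge\frac15\}$. On $[0,t_-]$ perform the same construction backwards in time, using $n_-$. These two outer pieces are common to both curves. Properties 1 and 2 hold.

Let $P$ and $\tilde P$ be the Markov concatenations of the laws of least entropy on the three intervals. By the chain rule, the entropy of any law with the same marginals is at least the sum of the entropies of its three restrictions, minus $S(\rho_{t_-})+S(\rho_{t_+})$. Equality holds for a Markov concatenation. So $P$ and $\tilde P$ are fixed by $\mathcal G_0$.

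A continuous path cannot pass between beads of opposite signs. Choose $\varphi$ equal to 1 on $\{y_1\ge\frac15\}$ and to 0 on $\{y_1\le-\frac15\}$. Then $\varphi(X_0)\varphi(X_1)$ is almost surely the indicator of the event found in Step 2. This is property 3. ∎

**Proof of Theorem 2.2.** Let $P^\circ$ be the law of least entropy whose marginals all equal one fixed bump, with smooth square root, supported outside $U$. Consider
$$\theta P+(1-\theta)P^\circ\qquad\text{and}\qquad\theta\tilde P+(1-\theta)P^\circ .$$
Any law with the marginals of one of these mixtures splits into two parts carried by disjoint sets of paths. Its entropy is the weighted sum of the entropies of the parts, plus $\theta\log\theta+(1-\theta)\log(1-\theta)$. Hence both mixtures are fixed by $\mathcal G_0$. Their entropies are at most $C_2(1+\theta\log N)$, with $C_2\ge1$.

Let $N$ be the least multiple of $q$ above $\log(1/\varepsilon)$, and let $\theta=E/(4C_2\log N)\le1$. If $E_0$ is large, both entropies are at most $E/2$. The marginals differ by at most $C\varepsilon^2$ in $L^1$. By property 3, the laws of $(X_0,X_1)$ are at Wasserstein distance at least $c\theta$. Lemma A.2 replaces the two mixtures by smooth gradient diffusions with the required properties. ∎

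**Remark 3.2.** These smooth diffusions have equal fluxes outside a time interval of length $O(r^2)$. On that interval, $\iint(|j|+|\tilde j|)\le Cr$ by Cauchy–Schwarz. So $d_{\rm flux}\le C/N$ while $d_{\rm path}\ge cE/\log N$. Theorem 2.7 is therefore also sharp for $d\ge2$.

## 4. Consequences

### 4.1. Proof of Theorem 2.3

*Lower bound.* Take the pair of Theorem 2.2 with $\varepsilon=1/n$. Coupling the observations one at a time makes the two data sets equal with probability at least $1/2$. So any estimator has risk at least $\frac14d_{\rm path}(P,\tilde P)$ under one of the two laws.

*Upper bound.* We may assume that $n$ is large and $E\le\log n$. On $[0,1]\times\mathcal X$ put
$$\hat\varpi=\frac1n\sum_i\delta_{t_i}\otimes\Phi_h\delta_{Y_i},\qquad\varpi=dt\otimes\Phi_hP_t,\qquad\eta=\mathcal W(\hat\varpi,\varpi).$$
By (A.3) and (A.9), $\mathcal W(\mathbb E\hat\varpi,\varpi)\le C\sqrt{E/n}$. A partition into $Cu^{-d-1}$ cells of diameter $u$ gives $\mathbb E\,\mathcal W(\hat\varpi,\mathbb E\hat\varpi)\le Cu+C(nu^{d+1})^{-1/2}$. Hence $\mathbb E\eta\le Cn^{-1/(d+3)}$.

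Put $s=h^3$, $\hat H=\mathrm H(\hat R|\mathbf W)$, and
$$\hat r_t=(1-s)\Phi_s\hat R_t+s,\qquad r^*_t=(1-s)\Phi_hP_t+s .$$
By (A.2) and (A.10), some law with marginals $r^*$ has entropy at most $CE$. We use it as a competitor in (1.2).

By [15, Proposition 2.22], probability densities $g,r$ satisfy
$$-\int g\log\Phi_sr\le-\int g\log r+\tfrac s4\,\mathcal I(g).$$
By (A.1), $\mathcal I(\Phi_h\delta_y)\le Ch^{-2}$. Optimality of $\hat R$, with $\lambda=h$, therefore gives
$$h\hat H+\int\log(r^*/\hat r)\,d\hat\varpi\le ChE .$$
By (A.2), (A.3) and (A.9), the function $\log(r^*/\hat r)$ is $\frac12$-Hölder in $(t,x)$ with constant $Ch^{-A}(E+\hat H)^{1/2}$. Replacing $\hat\varpi$ by $\varpi$ and using $r^*_t\ge(1-s)\Phi_hP_t$, we obtain
$$h\hat H+\int_0^1\mathrm H(\Phi_hP_t|\hat r_t)\,dt\le ChE+Ch^{-A}\sqrt{(E+\hat H)\eta}.$$

For small $a_0$, the event $\{\eta\le h^{2A+2}\}$ has probability at least $1-Cn^{-1/(2d+6)}$. On this event $\hat H\le CE$, and Pinsker's inequality and (A.1) give
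$$\int_0^1\mathcal W(\hat R_t,P_t)\,dt\le C\sqrt{hE}.$$
The integrand is $\frac12$-Hölder with constant $C\sqrt E$. It follows that $d_{\rm marg}(\hat R,P)\le C\sqrt E\,h^{1/6}\le n^{-a/7}$.

The data term in (1.2) depends only on marginals, so $\hat R=\mathcal G_0\hat R$. Theorem 2.1 applies on this event, and $d_{\rm path}$ is bounded on its complement. ∎

### 4.2. Proof of Corollary 2.4

1. Continuity follows from Theorem 2.1, since $d_{\rm marg}(\mathcal G_0R,\mathcal G_0\tilde R)\le d_{\rm path}(R,\tilde R)$. The set $\mathcal M_E$ is the image of the compact entropy ball under $\mathcal G_0$, so it is compact. If $P\in\mathcal M_E$, then $\mathcal G_0((1-\theta)P+\theta\mathbf W)$ has entropy less than $E$ and tends to $P$ as $\theta\to0$. Lemma A.2, applied to these laws, gives the density statement.

2. Uniform measures on finitely many smooth paths are dense in $\mathcal P(\Omega)$. For $d\ge2$, transversality lets us perturb the paths so that their graphs are disjoint. Move a small bump with smooth square root along each path by a smooth flow. By (A.10), the resulting marginals are those of a fixed point of $\mathcal G_0$. This law gives equal mass to arbitrarily thin disjoint tubes around the paths. Lemma A.2 now gives density.

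   Let $R$ be the stationary diffusion with a nonzero smooth divergence-free drift. Then $\mathcal G_0R=\mathbf W\ne R$, although $R$ is a limit of fixed points. So $\mathcal G_0$ is discontinuous at $R$. ∎

### 4.3. Proof of Theorem 2.5

*The case $p<2$.* By Jensen's inequality, $\mathcal E_p\le2\int\mathcal K^{p/2}dt$. The rates in Proposition 3.1 satisfy $\int\mathcal K^{p/2}dt\le C_p$, uniformly in $N$. The rates of the smooth approximations in Lemma A.2 are bounded by a constant times time mollifications of $\mathcal K$. For fixed $N$, these mollifications converge to $\mathcal K$ in $L^1$. Close enough approximations therefore have $\mathcal E_p\le C_p$, and they retain properties 1 and 3 up to constants.

*The case $p>2$.* Constants now depend also on $p$ and $E$. The letter $\gamma$ denotes a positive exponent, depending only on $p$ and $d$, which may decrease from line to line. Both entropies are bounded. We improve Theorems 2.6 and 2.7 in turn.

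Keep $\varepsilon,I_k,\bar\rho_k,\Lambda,\omega$ from the proof of Theorem 2.6, and write $J_t=\rho_t\nabla\phi_t$. The truncation of Lemma 2.8 satisfies
$$\int|\nabla\psi-\nabla\phi|^2\rho\le C\big(\lambda_0^{2-p}+\lambda_0^{2d}\lambda^{2-p}\big)\int g^p\rho .$$
Take $\lambda=\sqrt\Lambda$, and let $\lambda_0$ be a small power of $\Lambda$. This gives $\Lambda$-Lipschitz functions $\psi_t$ with $\iint|\nabla\psi_t-\nabla\phi_t|^2\rho\le C\varepsilon^\gamma$. By continuity in $t$, they can be chosen piecewise constant in time. Define $\tilde\psi_t$ in the same way.

Let $V_k$ be the average of $\nabla(\psi_t-\tilde\psi_t)$ over $I_k$. For fields that are constant in time on each $I_k$, put $\langle w,w'\rangle=\sum_k|I_k|\int w_k\cdot w_k'\,\bar\rho_k$. If $|w|\le2\Lambda$, then
$$\Big|\int_0^{t_*}\!\!\int w\cdot(J-\tilde J)-\langle w,V\rangle\Big|\le C\varepsilon^\gamma\big(\langle w,w\rangle+\Lambda^2\omega\big)^{1/2}+C\Lambda^2\omega .$$
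First take $w=V$. Each $V_k$ is a gradient, so the argument of (2.4) bounds the first term on the left. We get $\langle V,V\rangle\le C\varepsilon^\gamma$. Then take $|w|\le1$ to obtain $d_{\rm flux}\le C\varepsilon^\gamma$.

Next let $d_{\rm flux}\le\delta$, and apply Proposition 2.12 with $F\equiv1$. Then $f\equiv1$ and $\zeta_*=0$. The left side equals
$$\frac12\sum_z\frac{(\pi_z-\tilde\pi_z)^2}{\pi_z+\tilde\pi_z}\ge\frac14\|\pi-\tilde\pi\|_1^2 .$$

For fixed $\mu$ and $\rho$, the field $\zeta$ is linear in $b$. Split $b=b_1+b_2$ smoothly, with $|b_1|\le2M$ and $|b_2|\le|b|\mathbf 1_{\{|b|>M\}}$. By Jensen's inequality, $\|\zeta[b_2]\|_{2,s}\le CM^{1-p/2}$. Also $|\zeta[b_1]|\le CM$, while (2.7), (A.4) and Lemma 2.10 give $\|\zeta[b_1]\|_{1,s}\le CmM\sqrt s$.

With $M=s^{-1/8}$ we get $\|\zeta\|_{2,s}\le Cms^\gamma$, and likewise for $\tilde\zeta$ with weight $\tilde\mu$. Cauchy–Schwarz and Lemma 2.10 then give $\operatorname{Err}(s)\le Cm^2s^\gamma$. Choose $s=\delta^\alpha$ and $m=\lfloor s^{-\gamma/4}\rfloor$. Proposition 2.12 and (2.5) bound $d_{\rm path}$ by a positive power of $\delta$. ∎

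## 5. Discussion

An entropy bound suffices to make trajectory inference well posed, with no further assumption on the landscape or the density. The guarantee it provides is extremely weak, and no estimator or sampling schedule can improve its order. In particular, gWOT learns the marginals at a polynomial rate while the worst-case error in cell fates stays of order $1/\log\log n$. Predicting held-out marginals accurately is therefore a weak certificate for trajectories unless more is known about the process.

The extremal examples involve two routes to the same state, each passing through rare intermediate states. They give a quantitative form to the difficulty of convergent trajectories noted in [15]. Theorems 2.5 and 2.7 identify two remedies: assume slightly more than quadratic integrability, or measure the flux.

### 5.1. Prospects for future work

The amplification in Section 3 needs two dimensions, and the sharp modulus on the circle remains open. We have not optimized the exponent in Theorem 2.5. It would be useful to find a convex penalty that controls $\mathcal E_p$ for some $p>2$ and still selects gradient drifts. Branching is not treated here.

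## Appendix A. Entropy and heat flow

**Heat flow.** On vector fields, $\Phi_s$ is generated by $\vec\Delta=\operatorname{tr}\nabla^2-\operatorname{Ric}$. It is self-adjoint and commutes with $\nabla$ and $\operatorname{div}$. Let $k_s$ be the scalar heat kernel. For $0<s\le1$,
$$|\nabla_xk_s(x,y)|\le Cs^{-1}k_s(x,y),\qquad\int k_s(x,y)\operatorname{dist}(x,y)\,dy\le C\sqrt s. \tag{A.1}$$
For functions, measures and vector fields,
$$|\Phi_sw|\le e^{Cs}\Phi_s|w|,\qquad\|\Phi_sw\|_{C^3}\le Cs^{-A}\|w\|_1 . \tag{A.2}$$
For the first three bounds see [13, Chapters 5 and 7]. The fourth follows from the spectral theorem and Sobolev embedding.

For probability measures these bounds imply
$$\begin{gathered}\mathcal W(\Phi_s\rho,\Phi_s\rho')+s\|\Phi_s(\rho-\rho')\|_1+s^A\|\Phi_s(\rho-\rho')\|_\infty\le C\,\mathcal W(\rho,\rho'),\\ \|\rho-\Phi_s\rho\|_1^2\le2s\,\mathcal I(\rho).\end{gathered} \tag{A.3}$$
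The first line follows by duality. For the second, put $u=\sqrt\rho$. Since $\sqrt{\Phi_s\rho}\ge\Phi_su$,
$$\|\rho-\Phi_s\rho\|_1^2\le4\|u-\sqrt{\Phi_s\rho}\|_2^2\le8\int u(u-\Phi_su)\le8s\int|\nabla u|^2 .$$

**Lemma A.1.** *Let the functions $\mu>0$ and $\nu$, and the vector field $j$, be smooth solutions of the heat equation in $s$. Put $f=\nu/\mu$ and $v=j/\mu$. Then*
$$\frac d{ds}\int|v|^2\mu=-2\int\big(|\nabla v|^2+\operatorname{Ric}(v,v)\big)\mu, \tag{A.4}$$
$$\frac d{ds}\int|\nabla f|^2\mu=-2\int\big(|\nabla^2f|^2+(\operatorname{Ric}-2\nabla^2\log\mu)(\nabla f,\nabla f)\big)\mu, \tag{A.5}$$
$$(\partial_s-\vec\Delta)(\nu v)=-2\mu\,\nabla_{\nabla f}v. \tag{A.6}$$
*At each fixed $s$, if $0\le f\le1$,*
$$\int|\nabla\log\mu|^4\mu\le C\int|\nabla^2\log\mu|^2\mu,\qquad\int|\nabla f|^4\mu\le C\int\big(|\nabla^2f|^2+|\nabla\log\mu|^4\big)\mu. \tag{A.7}$$

*Proof.* Let $L=\Delta+2\nabla\log\mu\cdot\nabla$. The product rule gives $\partial_sf=Lf$ and $(\partial_s-\vec\Delta)v=2\nabla_{\nabla\log\mu}v$. The latter implies (A.6).

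For any smooth $g$, we have $\frac d{ds}\int g\mu=\int(\partial_s-L)g\,\mu$. Taking $g=|v|^2$ and $g=|\nabla f|^2$, Bochner's formula gives (A.4) and (A.5).

For (A.7), put $\psi=\log\mu$ and integrate by parts:
$$\int|\nabla\psi|^4\mu=-\int\mu\operatorname{div}(|\nabla\psi|^2\nabla\psi),\qquad\int|\nabla f|^4\mu=-\int f\operatorname{div}(\mu|\nabla f|^2\nabla f).$$
Expanding the divergences and applying Young's inequality concludes. ∎

**Entropy.** For a smooth diffusion, $\frac d{dt}S(\rho_t)=\int b\cdot\nabla\rho-\frac12\mathcal I(\rho_t)$. Together with Girsanov's formula, this gives
$$\mathrm H(P|\mathbf W)=S(\rho_0)+\tfrac12\iint|b|^2\rho,\qquad\int_0^1\mathcal I(\rho_t)\,dt\le8\,\mathrm H(P|\mathbf W). \tag{A.8}$$
The same identity and the logarithmic Sobolev inequality $S\le C\mathcal I$ give $S(\rho_0)\le C\mathcal E_2(P)$. Hence $\mathcal E_2(P)\asymp\mathrm H(P|\mathbf W)$.

For any law $R$, [15, Lemma 2.13] gives
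$$\mathcal W(R_t,R_{t'})^2\le C\big(1+\mathrm H(R|\mathbf W)\big)|t-t'|. \tag{A.9}$$
For a narrowly continuous curve $\rho$ on an interval $[t_0,t_1]$,
$$\min_{R:\ R_t=\rho_t\ \forall t}\mathrm H(R|\mathbf W)=S(\rho_{t_0})+\min_j\ \frac12\iint\frac{|j|^2}\rho, \tag{A.10}$$
where $j$ ranges over the fluxes solving (2.1) weakly and $\min\emptyset=\infty$. This formula goes back to [5]. It also follows from [15, Proposition 2.15] by the Riesz representation theorem.

**Lemma A.2.** *Every $P\in\mathcal M_E$ is a narrow limit of smooth gradient diffusions $P^n$ with $\mathrm H(P^n|\mathbf W)\to\mathrm H(P|\mathbf W)$. Two such laws can be approximated together without increasing $\sup_t\|P_t-\tilde P_t\|_1$.*

*Proof.* Let $j$ be optimal in (A.10). Extend $(\rho,j)$ to $t>1$ by solving (2.1) with $j=0$. Put
$$(\rho^n_t,j^n_t)=\int\theta_n(u)\,\Phi_{1/n}(\rho_{t+u},j_{t+u})\,du,$$
where $\theta_n$ is a smooth probability density supported in $(0,\tau_n)$. Choose $\tau_n\to0$ so small that $S(\rho_0^n)\le S(\rho_0)+1/n$.

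This pair is smooth, solves (2.1), and has $\rho^n>0$. By (A.2) and Jensen's inequality, $\int|j^n_t|^2/\rho^n_t$ and $\mathcal I(\rho^n_t)$ are at most $e^{C/n}$ times the $\theta_n$-averages of the corresponding quantities for $(\rho,j)$.

Replace $j^n/\rho^n$ by its $L^2(\rho^n_t)$-projection on gradients. The projection is smooth by elliptic regularity, preserves (2.1), and does not increase the energy. It defines a smooth gradient diffusion $P^n$ with marginals $\rho^n$, and $\limsup_n\mathrm H(P^n|\mathbf W)\le\mathrm H(P|\mathbf W)$.

Entropy is lower semicontinuous and has compact sublevel sets. Every limit point of $(P^n)$ therefore has the marginals of $P$ and no more entropy than $P$, so it equals $P$. Using the same $\theta_n$ for two laws gives the last assertion. ∎
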